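# A Nearly Quadratic Lower Bound for Learning DNF with Thresholds of Parities at Constant Error Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Harmonic Sieve learns an $s$-term DNF expression under the uniform distribution by producing, for any constant error, a threshold of $O(s^2)$ parity functions. We show that this size is optimal up to logarithmic factors. For an explicit $s$-term DNF, every threshold of parities with error at most $1/20$ uses $\Omega(s^2/\log^{10}s)$ parities, whatever its real weights and the degrees of its parities. Hence no boosting algorithm that outputs a weighted vote of parities, adding one per stage, can reach this error in substantially fewer stages than the Sieve. The proof rests on a structural theorem. Every real function with $W$ nonzero Fourier coefficients has a parity decision tree of average depth $O(\sqrt W\log^5W)$ on each leaf of which its $L_1$ and $L_2$ norms are within a factor of two. The same theorem gives a lower bound of $\Omega(n^2/\log^{10}n)$ parities for approximating the $n$-bit inner product function to error $1/20$.

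**Keywords:** Disjunctive Normal Form; Uniform Distribution; Threshold of Parities; Boosting; Parity Decision Trees; Fourier Transform.

## 1 Introduction

Jackson's Harmonic Sieve [11] learns DNF with membership queries under the uniform distribution. For a target with $s$ terms it runs $\tilde O(s^2)$ boosting stages, finds one parity function in each, and outputs a threshold of these parities. Bshouty, Jackson and Tamon [5] made each stage much cheaper, and further improvements and simplifications followed [13, 8, 9]. In all of this work the bound on the number of stages remains quadratic in $s$. It accounts for a factor $s^2$ in the $s^4$ time bounds of [5, 8]. Bshouty, Jackson and Tamon ask what can be achieved while keeping the Sieve's hypothesis class, and how the running time can be reduced further.

In this paper we show that this factor is inherent in the hypothesis class. Let $f$ be the Tribes function [2], a read-once monotone DNF with $s$ terms. We prove that every threshold of parities that agrees with $f$ on 95% of the inputs has $\Omega(s^2/\log^{10}s)$ parities (Theorem 9). The weights and degrees are unrestricted. The bound therefore holds for every booster that ends with a weighted vote of parities, however it chooses its distributions, parities and weights. It also bounds the time needed to write down such a hypothesis. It does not bound the number of queries.

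The best published lower bound that we know for this problem is about $s$. It follows by counting, since every function of $\log s$ variables has a DNF with at most $s$ terms. Freund [10] proved a quadratic lower bound for boosting, but against a weak learner designed for that purpose. Alon, Gonen, Hazan and Moran [1] obtained nearly quadratic bounds for weighted votes of halfspaces by counting. Counting cannot do this for DNF, because a formula with $s$ terms of logarithmic width has only $\tilde O(s)$ bits of description over its relevant variables. For *exact* representation, Bruck's spectral method [3] gives $\Omega(s)$, and exponential bounds are known for circuits of depth three and more [14, 17].

Constant error is the main obstacle. If $\mathrm{sign}(p)=f$ everywhere, then $\mathbf E[fp]=\mathbf E|p|$, and Fourier analysis applies. If errors are allowed, almost all of the mass of $p$ may lie on the inputs where it errs, and $\mathbf E[fp]$ tells us nothing.

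We overcome this by showing that a few parity queries remove any such concentration. If $p$ has $W$ nonzero Fourier coefficients, then after $O(\sqrt W\log^5W)$ queries on average its restriction satisfies $\|p\|_1\ge\frac12\|p\|_2$ (Theorem 3). The square root is optimal. Tribes is barely affected by $o(s)$ parity queries, and the lower bound follows.

The method also shows that approximating the $n$-bit inner product to error $1/20$ takes $\Omega(n^2/\log^{10}n)$ parities (Theorem 11). We know of no earlier superlinear lower bound at constant error for an explicit function against unrestricted thresholds of parities. Superlinear bounds for inner product against constant-depth AND/OR circuits over parities appear in [6].

The closest predecessors of Theorem 3 concern *Boolean-valued* functions. Tsang, Wong, Xie and Zhang [18] showed that such a function with $W$ Fourier coefficients has a parity decision tree of depth $\tilde O(\sqrt W)$, and Sanyal [16] made the queries nonadaptive. We borrow from Mande and Sanyal [15] the idea of querying random elements of the Fourier support so that many other elements coincide. Similar sampling appears in Katz and Trevisan [12]. The arguments for Boolean functions rely on the identity $f^2=1$, which fails for a real polynomial. We use the fourth moment in its place, and we must also handle coefficients whose magnitudes differ arbitrarily. In outline, Theorem 3 resembles the regularity lemma for low-degree threshold functions [7].

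Sections 2 and 3 give definitions and standard inequalities. Section 4 proves the structural theorem, and Section 5 derives the lower bounds. Section 6 gives two examples that mark the limits of the argument, and Section 7 lists open problems.

## 2 Definitions and Notation

We identify $\{0,1\}^n$ with $\mathbb F_2^n$ and write $+$ for its addition. Inputs are always uniformly distributed, and $\log$ has base 2. Let $\chi_a(x)=(-1)^{a\cdot x}$. For a real function $p$, let $\hat p(a)=\mathbf E[p\chi_a]$ and $\|p\|_r=(\mathbf E|p|^r)^{1/r}$.

A *frequency* of $p$ is an $a$ with $\hat p(a)\neq0$. The *sparsity* of $p$ is its number of frequencies, and the zero frequency counts like any other. For a set $V$ of frequencies, put $p_V=\sum_{a\in V}\hat p(a)\chi_a$. The *mass* of $V$ is $\sum_{a\in V}\hat p(a)^2$.

Boolean functions take values in $\{-1,+1\}$, with $+1$ meaning true. A *threshold of $W$ parities* is a function $h=\mathrm{sign}(p)$, where $p$ has sparsity at most $W$ and $\mathrm{sign}(0)$ is fixed to either value. Its *error* with respect to $f$ is $\Pr[h\ne f]$. We assume $W\ge2$ throughout.

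Let $\Gamma$ be a subspace of $\mathbb F_2^n$. The *cells* of $\Gamma$ are the cosets of $\Gamma^\perp$. We regard the restriction of $p$ to a cell $x_0+\Gamma^\perp$ as a function on the vector space $\Gamma^\perp$. Its Fourier coefficients are indexed by the cosets $C$ of $\Gamma$, and equal

$$\sum_{a\in C}\hat p(a)\chi_a(x_0). \tag{1}$$

Choosing another $x_0$ in the same cell changes only their signs. Restriction never increases sparsity. Norms of a restriction are taken under the uniform distribution on the cell.

A *parity decision tree* queries a parity of the input at each internal node. The inputs reaching a node $v$ form a cell of the span $\Gamma_v$ of the queries made above $v$. Nodes that no input reaches are discarded. The *average depth* of the tree is the expected number of queries.

## 3 Moment Inequalities

We use the following standard consequences of the Cauchy–Schwarz and Hölder inequalities.

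**Lemma 1** *If $Y$ is a nonnegative random variable with $\mathbf EY>0$, then $\Pr[Y>0]\ge(\mathbf EY)^2/\mathbf E[Y^2]$.*

**Lemma 2** *Let $p$ and $g$ be real functions and let $A$ be a set of inputs.*

*(a) $\|g\|_2^3\le\|g\|_1\|g\|_4^2$.*

*(b) $\mathbf E[|pg|\mathbf 1_A]\le\|p\|_2\|g\|_4\Pr[A]^{1/4}$.*

*(c) If $p$ has sparsity at most $W$, then $\max_x|p(x)|\le\sum_a|\hat p(a)|\le\sqrt W\|p\|_2$.*

## 4 Flattening a Sparse Polynomial

**Definition 1 (Flat Function)** *A real function $p$ is* flat *if $\|p\|_1\ge\frac12\|p\|_2$.*

**Theorem 3** *Every $p:\{0,1\}^n\to\mathbb R$ of sparsity at most $W$ has a parity decision tree of average depth $O(\sqrt W\log^5W)$ such that the restriction of $p$ to every leaf is flat. The implied constant is absolute.*

The proof has three parts. First, if frequencies cannot be merged cheaply, then they satisfy few relations $a+b+c+d=0$, and the fourth moment is small. Second, it follows that a function that is not flat admits a cheap round of merging. The round is cheaper when the function is more concentrated. Third, we sum the costs of the rounds.

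Throughout this section we fix

$$\delta=1/800,\qquad L=\lceil\log(2W/\delta)\rceil=\Theta(\log W).$$

### 4.1 Absorption and Stability

Let $p$ have sparsity at most $W$ and $\|p\|_2=1$. Write $u_a=|\hat p(a)|$. Fix a total order $\succ$ on the frequencies such that $a\succ b$ implies $u_a\ge u_b$.

**Definition 2 (Absorption, Stable Set)** *Let $U$ be a set of frequencies. A subspace $\Gamma$* absorbs *$a\in U$ within $U$ if $a+b\in\Gamma$ for some $b\in U$ with $b\succ a$. For $\Lambda>0$, the set $U$ is* $\Lambda$-stable *if every subspace $\Gamma$ satisfies*

$$\sum_{a\text{ absorbed by }\Gamma\text{ within }U}u_a\le\Lambda\dim\Gamma .$$

Let $U$ be $\Lambda$-stable. For $i\ge1$, define *level* $i$ to be $U_i=\{a\in U:2^{-i}<u_a\le2^{1-i}\}$. Then $|U_i|\le4^i$, and

$$\text{a subspace }\Gamma\text{ absorbs at most }\Lambda2^i\dim\Gamma\text{ elements of }U_i. \tag{2}$$

A *quadruple* is a tuple $(a,b,c,d)$ of elements of $U$ with $a\succ b\succ c\succ d$ and $a+b+c+d=0$. Its *type* is the tuple $(i,j,k,l)$ of their levels, so $i\le j\le k\le l$. Its *weight* is $u_au_bu_cu_d$, which is at most $16\cdot2^{-i-j-k-l}$.

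### 4.2 Counting Quadruples

**Lemma 4** *Let $U$ be $\Lambda$-stable, let $m\ge1$ and let $\eta>0$. Let $\mathcal Q$ be a family of quadruples of type $(i,j,k,l)$. Suppose that each value of $(a,d)$ occurs in at most $m$ members of $\mathcal Q$, and likewise each value of $(b,d)$. Then there is a set $X\subseteq U_l$ of mass at most $4\eta$ such that the number of members of $\mathcal Q$ with $d\notin X$ is at most*

$$8m\Lambda2^l4^j+64\Lambda^24^{i+j}/\eta .$$

**Proof:** Put

$$B=\min\left\{\frac{4^j}m,\frac{\eta2^l}{8\Lambda}\right\},\qquad \pi_1=\min\left\{\frac1m,\frac B{4^i}\right\},\qquad \pi_2=\frac B{4^j}.$$

Both $\pi_1$ and $\pi_2$ are at most $1/m$. Form $S_1$ by including each element of $U_i$ with probability $\pi_1$, and $S_2$ by including each element of $U_j$ with probability $\pi_2$. All choices are independent, even when $i=j$. Let $\Gamma$ be the span of $S_1\cup S_2$. Then $\mathbf E[\dim\Gamma]\le2B$.

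For $d\in U_l$, let $Y_d$ count the members $(a,b,c,d)$ of $\mathcal Q$ with $a\in S_1$ and $b\in S_2$. Its mean $\nu_d$ is $\pi_1\pi_2$ times the number of members ending in $d$. Such a member is determined by $(a,b)$. Classifying pairs of members by whether they share $a$, $b$, both or neither, we get

$$\mathbf E[Y_d^2]\le\nu_d(1+m\pi_1+m\pi_2+\nu_d)\le\nu_d(3+\nu_d).$$

By Lemma 1, $\Pr[Y_d>0]\ge\frac14\min\{1,\nu_d\}$. If $Y_d>0$, then $c+d=a+b\in\Gamma$ for some $c\succ d$, so $\Gamma$ absorbs $d$. Taking expectations in (2) gives

$$\sum_{d\in U_l}\min\{1,\nu_d\}\le8\Lambda2^lB. \tag{3}$$

Let $X=\{d:\nu_d>1\}$. By (3), $|X|\le8\Lambda2^lB\le\eta4^l$, so $X$ has mass at most $4\eta$. Also by (3), the number of members with $d\notin X$ is at most

$$\frac{8\Lambda2^lB}{\pi_1\pi_2}=8\Lambda2^l4^j\max\left\{m,\frac{4^i}B\right\}\le8\Lambda2^l4^j\left(m+\frac{8\Lambda4^i}{\eta2^l}\right).$$

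The last step uses $i\le j$. $\square$

A sum of independent signs with unit $L_2$ norm has fourth moment at most 3. The next lemma shows that a stable set comes close to this once a small part is deleted.

**Lemma 5** *There is an absolute constant $C_1$ such that every $\Lambda$-stable set $U$ has a subset $V$ for which $U\setminus V$ has mass at most $\delta$ and*

$$\|p_V\|_4^2\le\sqrt3+C_1\Lambda L^4 .$$

**Proof:** Put $\eta=\delta/(16L^4)$ and $y=\Lambda L^4$. First delete every $a$ with $u_a^2\le\delta/(2W)$. This removes mass at most $\delta/2$ and leaves only levels $1,\dots,L$. Below we apply Lemma 4 at most $2L^4$ times and delete the set $X$ each time. These deletions remove mass at most $8\eta L^4=\delta/2$.

*Quadruples of type $(i,i,l,l)$.* Consider all quadruples of one such type. Given $(a,d)$, a quadruple is determined by $c$. Moreover $c\in U_l$ is absorbed by the one-dimensional space $\{0,a+d\}$, since $b+c=a+d$. By (2) there are at most $\Lambda2^l$ choices. The same holds given $(b,d)$. So either the family is empty or Lemma 4 applies with $m=\Lambda2^l\ge1$. After the deletion, the number of quadruples of this type is at most

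$$8\Lambda^24^{i+l}+64\Lambda^24^{2i}/\eta\le72\Lambda^24^{i+l}/\eta. \tag{4}$$

Do this for all $i\le l\le L$, and let $V_1$ be the remaining set.

*Crowded pairs.* Call a two-element subset of $V_1$ *crowded* if another two-element subset of $V_1$ has the same levels and the same sum. For $i\le l$, let $\rho_{i,l}(\gamma)$ be the sum of $u_au_b$ over the crowded pairs $\{a,b\}$ with levels $i,l$ and sum $\gamma$. If there are $r$ such pairs, then $r\neq1$, and so

$$\rho_{i,l}(\gamma)^2\le16r^24^{-i-l}\le64\binom r24^{-i-l}.$$

Two distinct pairs with the same sum are disjoint. Any two of these $r$ pairs therefore form a quadruple of type $(i,i,l,l)$, and each quadruple arises in at most three ways. By (4),

$$\sum_\gamma\rho_{i,l}(\gamma)^2=O(\Lambda^2/\eta).$$

Let $\rho^*=\sum_{i\le l}\rho_{i,l}$. The triangle inequality gives

$$\Big(\sum_\gamma\rho^*(\gamma)^2\Big)^{1/2}=O(L^2\Lambda/\sqrt\eta)=O(y). \tag{5}$$

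*Quadruples with no crowded pair.* Fix a type $(i,j,k,l)$, and consider the quadruples of this type in $V_1$ that contain no crowded pair. Given $(a,d)$, the pair $\{b,c\}$ has known levels and a known sum, so it is unique. The same holds for $\{a,c\}$ given $(b,d)$. Apply Lemma 4 with $m=1$. After the deletion these quadruples have total weight at most

$$128\Lambda2^{j-i-k}+1024\Lambda^22^{i+j-k-l}/\eta=O(\Lambda+\Lambda^2L^4).$$

Do this for all types, and let $V$ be the remaining set. The quadruples in $V$ with no crowded pair have total weight $O(y+y^2)$.

*The fourth moment.* Let $\rho(\gamma)$ be the sum of $u_au_b$ over all ordered pairs in $V$ with $a+b=\gamma$. Put

$$K=\sum_\gamma\rho(\gamma)^2=\sum_{\substack{a,b,c,d\in V\\a+b+c+d=0}}u_au_bu_cu_d .$$

Then $\|p_V\|_4^4\le K$. A tuple in this sum with a repeated entry consists of two equal pairs, so such tuples contribute at most 3. The other tuples are the 24 orderings of each quadruple.

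If a quadruple contains a crowded pair, the complementary pair has the same sum. Such quadruples therefore have total weight at most $\sum_\gamma\rho^*(\gamma)\rho(\gamma)$, which is $O(y)\sqrt K$ by (5). Altogether,

$$K\le3+O(y+y^2)+O(y)\sqrt K .$$

Solving this inequality gives $\sqrt K\le\sqrt{3+O(y+y^2)}+O(y)\le\sqrt3+O(y)$. $\square$

### 4.3 One Round of Queries

We measure progress by a quantity slightly more sensitive to merging than the squared $L_2$ norm. Put $\zeta=1/L$ and

$$\Phi(p)=\sum_a|\hat p(a)|^{2-2\zeta}.$$

Since $W^\zeta\le2$, every $p$ of sparsity at most $W$ satisfies

$$\|p\|_2^{2-2\zeta}\le\Phi(p)\le2\|p\|_2^{2-2\zeta}. \tag{6}$$

**Lemma 6** *Suppose that $p$ has sparsity at most $W$ and is not flat. Let $\beta=\Pr[\,|p|\ge\frac12\|p\|_2]$. Then there are a subspace $\Gamma$ and an integer $r\ge1$ such that:*

*(a) $\dim\Gamma=O(L^4\sqrt{\beta r})$;*

*(b) restricting $p$ to any cell of $\Gamma$ lowers its sparsity by at least $r$;*

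*(c) the restriction $p'$ to a uniformly random cell satisfies $\mathbf E[\Phi(p')]\le\left(1-\frac{\delta}{4L}\right)\Phi(p)$.*

**Proof:** The zero function is flat, so we may scale $p$ to have $\|p\|_2=1$. Note that $\beta>0$. Let $F$ be the set of all frequencies of $p$, and put

$$\Lambda=\frac1{200C_1L^4\sqrt\beta}.$$

For a subspace $\Gamma$, let $R(\Gamma)$ be the set of frequencies it absorbs within $F$. Choose $\Gamma$ to maximize

$$\sum_{a\in R(\Gamma)}u_a-\Lambda\dim\Gamma,$$

and put $R=R(\Gamma)$ and $r=|R|$. The zero subspace has value 0, so

$$\Lambda\dim\Gamma\le\sum_{a\in R}u_a\le\sqrt r .$$

This proves (a). The set $F$ meets exactly $|F|-r$ cosets of $\Gamma$, so (1) proves (b).

The set $U=F\setminus R$ is $\Lambda$-stable. Indeed, for any subspace $\Gamma'$, the set $R(\Gamma+\Gamma')$ contains $R$ and everything that $\Gamma'$ absorbs within $U$. By the choice of $\Gamma$, the values $u_a$ of the latter elements sum to at most $\Lambda\dim\Gamma'$.

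We claim that $R$ has mass at least $\delta$, which also gives $r\ge1$. Suppose it does not. Apply Lemma 5 to $U$ and put $g=p_V$. Then

$$\|p-g\|_2\le\sqrt{2\delta}=0.05,\qquad 0.9975\le\|g\|_2^2\le1,\qquad\|g\|_4^2\le\sqrt3+\frac1{200\sqrt\beta}. \tag{7}$$

Split the inputs according to whether $|p|\ge\frac12$, and use Lemma 2(b):

$$0.9975\le\|g\|_2^2=\mathbf E[pg]\le\tfrac12+\|g\|_4\,\beta^{1/4}.$$

Hence $1/\sqrt\beta\le\|g\|_4^2/0.24$. Substituting in (7) gives $\|g\|_4^2\le\frac{48}{47}\sqrt3<1.8$. Now Lemma 2(a) gives

$$\|p\|_1\ge\|g\|_1-0.05\ge\frac{0.9975^{3/2}}{1.8}-0.05>\frac12 .$$

So $p$ is flat, a contradiction. The claim follows.

To prove (c), write $z_a=u_a^2$, and $z_C=\sum_{a\in C}z_a$ for each coset $C$ of $\Gamma$ that meets $F$. For uniform $x_0$, the coefficient (1) has mean square $z_C$. By Jensen's inequality,

$$\mathbf E[\Phi(p')]\le\sum_Cz_C^{1-\zeta}=\sum_C\sum_{a\in C\cap F}z_az_C^{-\zeta}.$$

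We always have $z_C\ge z_a$, and $z_C\ge2z_a$ when $a$ is absorbed. Therefore

$$\Phi(p)-\mathbf E[\Phi(p')]\ge(1-2^{-\zeta})\sum_{a\in R}z_a^{1-\zeta}\ge\frac{\zeta\delta}2\ge\frac{\zeta\delta}4\,\Phi(p).$$

Here we used $z_a\le1$, the claim, and (6). $\square$

### 4.4 Building the Tree

With unbounded weights the number of rounds can be large, because $p$ may reveal a new and much smaller scale after each cancellation. The factor $\sqrt\beta$ in Lemma 6(a) pays for this. A typical value $|p(x)|$ is comparable to the current scale in only a few rounds, so the values of $\beta$ have a small sum.

**Proof of Theorem 3:** We describe the queries made on an input $x$. Let $p_0=p$. If $p_t$ is flat, stop. Otherwise *execute round $t$*: apply Lemma 6 to $p_t$, obtaining $\beta_t$, $r_t$ and a subspace, and query a basis of that subspace. This is possible because every parity on the current cell is, up to sign, the restriction of a parity on $\{0,1\}^n$. Let $p_{t+1}$ be the restriction to the new cell containing $x$.

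By Lemma 6(b), $\sum_tr_t\le W$. In particular at most $W$ rounds are executed, and every leaf is flat. By Lemma 6(a) and Cauchy–Schwarz, the average depth is

$$O(L^4)\cdot\mathbf E\sum_t\sqrt{\beta_tr_t}\le O(L^4\sqrt W)\cdot\Big(\mathbf E\sum_t\beta_t\Big)^{1/2}, \tag{8}$$

where the sums range over executed rounds. It remains to show that $\mathbf E\sum_t\beta_t=O(L^2)$.

Write $\sigma_t=\|p_t\|_2$. Call round $t$ *visible* if it is executed and $|p(x)|\ge\sigma_t/2$. Let $N(x)$ be the number of visible rounds. Given the cell in which an executed round $t$ begins, the round is visible with probability $\beta_t$. Thus $\mathbf E\sum_t\beta_t=\mathbf EN$.

Put $\Phi_t=\Phi(p_t)$ if round $t$ is executed, and $\Phi_t=0$ otherwise. Suppose that rounds $t<t'$ are both visible. By Lemma 2(c),

$$\sigma_{t'}\ge\frac{|p(x)|}{\sqrt W}\ge\frac{\sigma_t}{2\sqrt W},$$

and then (6) gives $\Phi_{t'}\ge\Phi_t/(8W)$.

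On the other hand, condition on the cell in which round $t$ begins. By Lemma 6(c), the conditional mean of $\Phi_{t'}$ is at most $(1-\delta/(4L))^{t'-t}\Phi_t$. Markov's inequality gives

$$\Pr[\text{rounds }t\text{ and }t'\text{ are both visible}]\le8We^{-\delta(t'-t)/(4L)}.$$

This is at most $W^{-3}$ when $t'-t\ge\Delta$, where $\Delta=\lceil(4L/\delta)\ln(8W^4)\rceil=O(L^2)$.

If $N>\Delta$, some two visible rounds are at least $\Delta$ apart. There are at most $W^2$ pairs of rounds, so $\Pr[N>\Delta]\le1/W$. Since $N\le W$, we get $\mathbf EN\le\Delta+1$. By (8), the average depth is $O(\sqrt WL^5)$. $\square$

## 5 Lower Bounds

### 5.1 From Flatness to Correlation

**Definition 3 (Test)** *A real function $g$ is a* $(D,W)$-test *if there is a parity decision tree of average depth at most $D$ such that the restriction of $g$ to every leaf has sparsity at most $W$ and $L_2$ norm 1.*

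**Lemma 7** *If some threshold of $W$ parities has error at most $1/20$ with respect to $f$, then there is an $(O(\sqrt W\log^5W),\,W+1)$-test $g$ with $\mathbf E[fg]>1/20$.*

**Proof:** Let $h=\mathrm{sign}(p)$ be the threshold. Add a small constant of the appropriate sign to $p$, so that $p$ never vanishes and $h$ is unchanged. The sparsity is now at most $W+1$.

Take the tree given by Theorem 3. On each leaf, let $g$ be $p$ divided by the $L_2$ norm of $p$ on that leaf. Then $\|g\|_2=1$, and flatness gives $\mathbf E[hg]=\mathbf E|g|\ge\frac12$. Hence

$$\mathbf E[fg]\ge\frac12-\|f-h\|_2\ge\frac12-\frac2{\sqrt{20}}>\frac1{20}.\qquad\square$$

### 5.2 Tribes on the Leaves of a Parity Decision Tree

Let $Q=2^w$ and $s=\lfloor Q\ln2\rfloor$. Divide $n=sw$ variables into $s$ blocks of $w$ variables. Let $T_j\in\{0,1\}$ be the conjunction of the variables in block $j$, and put $Z=\sum_jT_j$. The *Tribes* function is $f=1-2\cdot\mathbf 1[Z=0]$. It is an $s$-term DNF, and

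$$\Pr[Z=0]=(1-1/Q)^s=\tfrac12+O(1/Q).$$

**Lemma 8** *There is an absolute constant $\kappa>0$ such that, for all sufficiently large $w$, every $(\kappa s,\kappa s^2)$-test $g$ satisfies $|\mathbf E[fg]|\le1/20$.*

**Proof:** Let $g$ be a $(D,W)$-test, and fix its tree. Call a vector *short* if it is nonzero in at most 22 blocks. For a subspace $\Gamma$, let $J(\Gamma)$ be the set of blocks in which some short element of $\Gamma$ is nonzero. This set grows with $\Gamma$. The span of the short elements of $\Gamma$ has a basis of short elements, so $|J(\Gamma)|\le22\dim\Gamma$.

For an input $x$, let $J=J(\Gamma_v)$, where $v$ is the leaf reached by $x$. Then $\mathbf E|J|\le22D$. Put $Z'=\sum_{j\notin J}T_j$.

*The blocks in $J$ are rarely satisfied.* Fix a block $j$. Consider the nodes $v$ with $j\notin J(\Gamma_v)$ whose query puts $j$ into this set. The event $j\in J$ is the disjoint union of the events of reaching these nodes. At such a node, $\Gamma_v$ has no nonzero element supported in block $j$. So block $j$ is uniformly distributed given that $v$ is reached. It follows that $\Pr[j\in J,\ T_j=1]=\Pr[j\in J]/Q$. Summing over $j$,

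$$\Pr[Z\ne Z']\le22D/Q. \tag{9}$$

*Truncating inclusion–exclusion.* Let

$$\phi(z)=1-2\sum_{i=0}^{11}(-1)^i\binom zi .$$

For integers $z\ge0$, the Bonferroni inequalities show that $\phi(z)$ is within $2\binom z{12}$ of $1-2\cdot\mathbf 1[z=0]$. Expanding over pairs of 12-element sets of blocks and using $s\le Q$, we have

$$\mathbf E\left[\binom Z{12}^2\right]\le\binom s{12}Q^{-12}\sum_{i=0}^{12}\binom{12}i\binom s{12-i}Q^{-(12-i)}\le\frac{2^{12}}{12!}<(0.003)^2 .$$

Since $Z'\le Z$, this and (9) give

$$\|f-\phi(Z')\|_2\le2\sqrt{22D/Q}+0.006. \tag{10}$$

*The spectrum on a leaf.* Fix a leaf $v$, and hence $J$. Consider $\psi=\phi(\sum_{j\notin J}T_j)$ as a function on the whole cube. Each of its frequencies is nonzero in at most 11 blocks, all outside $J$. The sum of two distinct such vectors is short and is nonzero outside $J$, so it is not in $\Gamma_v$. By (1), restriction to the leaf therefore preserves the constant coefficient of $\psi$ and the magnitudes of all its other coefficients.

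A product of $i$ of the $T_j$ has coefficient $\pm Q^{-i}$ at each vector supported in its blocks. So for $a\ne0$,

$$|\hat\psi(a)|\le2\sum_{i\ge1}\binom s{i-1}Q^{-i}\le\frac{2e}Q .$$

The constant coefficient is within $2\,\mathbf E\binom Z{12}\le2/12!$ of $1-2(1-1/Q)^{s-|J|}$. Hence

$$|\hat\psi(0)|\le0.001+\frac{2|J|+O(1)}Q .$$

By Lemma 2(c), the mean of $\psi g$ on the leaf has magnitude at most $|\hat\psi(0)|+2e\sqrt W/Q$.

Average this bound over the leaves, and use (10) with $\|g\|_2=1$:

$$|\mathbf E[fg]|\le0.007+2\sqrt{\frac{22D}Q}+\frac{44D+2e\sqrt W+O(1)}Q .$$

For $D\le\kappa s$ and $W\le\kappa s^2$, this is at most $1/20$ when $\kappa$ is small and $w$ is large. $\square$

**Theorem 9** *Every threshold of parities with error at most $1/20$ with respect to the $s$-term Tribes function, under the uniform distribution, has $\Omega(s^2/\log^{10}s)$ parities.*

**Proof:** Suppose it has $W\le s^2$ parities. By Lemmas 7 and 8, either $W+1>\kappa s^2$ or $\sqrt W\log^5W=\Omega(s)$. Since $\log W\le2\log s$, both cases give the bound. $\square$

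### 5.3 Learning DNF

**Corollary 10** *Fix $0<\epsilon\le1/20$. The least $W$ such that every DNF with at most $s$ terms has an $\epsilon$-approximating threshold of $W$ parities, under the uniform distribution, is $\tilde\Theta(s^2)$. Consequently, for some target on $O(s\log s)$ variables:*

- *a learner that reaches error $\epsilon$ and outputs a threshold of an explicit list of parities takes time $\Omega(s^2/\log^{10}s)$;*
- *a booster that reaches error $\epsilon$ by adding one parity per stage and taking a weighted vote needs $\Omega(s^2/\log^{10}s)$ stages.*

**Proof:** For large $s$ there is a Tribes function with between $s/3$ and $s$ terms, so Theorem 9 gives all the lower bounds.

The upper bound is known [4, 14, 11], and we recall the argument. If $f$ has terms $t_1,\dots,t_s$ with values in $\{0,1\}$, then $F=2\sum_it_i-1$ satisfies $fF\ge1$ and $\sum_a|\hat F(a)|\le2s+1$. Draw $W$ independent parities with probabilities proportional to $|\hat F(a)|$, each with the sign of $\hat F(a)$. By Hoeffding's inequality, their vote errs on a given input with probability at most $\exp(-W/(2(2s+1)^2))$. So $W=O(s^2\log(1/\epsilon))$ suffices. $\square$

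The time bound in [5] is the product of the number of stages and the cost of the weak parity algorithm. For the Sieve's hypothesis class, Corollary 10 shows that the first factor is optimal up to logarithms. A polynomial speedup must find parities more cheaply, or leave the class. Only the second option can give time $s^{2-\Omega(1)}$.

### 5.4 Inner Product

For even $n$, let $\mathrm{IP}_n(x)=(-1)^{x_1x_2+\cdots+x_{n-1}x_n}$.

**Theorem 11** *Every threshold of parities with error at most $1/20$ with respect to $\mathrm{IP}_n$, under the uniform distribution, has $\Omega(n^2/\log^{10}n)$ parities.*

**Proof:** Every Fourier coefficient of $\mathrm{IP}_n$ has magnitude $2^{-n/2}$. By (1), on a leaf of depth at most $n/4$ every coefficient has magnitude at most $2^{-n/4}$.

Let $g$ be an $(n/100,n^2)$-test. The leaves deeper than $n/4$ have total probability at most $0.04$, and on each of them the mean of $\mathrm{IP}_n\cdot g$ has magnitude at most 1. Using Lemma 2(c) on the other leaves, we get

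$$|\mathbf E[\mathrm{IP}_n\cdot g]|\le0.04+n2^{-n/4}\le1/20$$

for large $n$. Lemma 7 now gives the bound, as in Theorem 9. $\square$

## 6 Two Examples

The first example shows that the exponent in Theorem 3 cannot be lowered.

**Claim 12** *For infinitely many $W$ there is a function of sparsity at most $W$ for which every parity decision tree with flat leaves has average depth $\Omega(\sqrt W)$.*

**Proof:** Take $Z=\sum_jT_j$ as in Section 5.2, but with $s=Q/8$ blocks. Its sparsity is at most $W=sQ=8s^2$, and $\Pr[Z\ne0]\le1/8$.

By Cauchy–Schwarz, a flat function that is not identically zero is nonzero on at least a quarter of its domain. So the leaves on which $Z$ vanishes identically have total probability at least $1/2$. At such a leaf $v$ no block is uniformly distributed. Hence $\Gamma_v$ contains a nonzero vector supported in each single block, and the leaf has depth at least $s$. $\square$

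The second example shows that small Fourier coefficients alone do not force quadratic size. It is the addressing function, which belongs to the family used for the sample lower bound in [5].

**Claim 13** *For $s=2^t$ there is an $s$-term DNF whose Fourier coefficients all have magnitude at most $1/s$, and which is exactly a threshold of $s^{\log3}<s^{1.59}$ parities.*

**Proof:** For $x\in\{0,1\}^t$ and bits $(y_a)_{a\in\{0,1\}^t}$, let $f(x,y)=2y_x-1$. Expanding $\sum_a\mathbf 1[x=a](2y_a-1)$ gives $s^2$ coefficients of magnitude $1/s$.

Let $wt(a)$ denote Hamming weight, and put

$$p(x,y)=\sum_a(2s)^{wt(a)}(2y_a-1)\prod_{i:a_i=1}x_i .$$

The nonzero summands are those with $a\le x$ coordinatewise. The summand $a=x$ outweighs all the others together, so $\mathrm{sign}(p)=f$. The sparsity of $p$ is at most $\sum_a2^{wt(a)}=3^t$. $\square$

The addressing function is decided by $\log s+1$ queries. Tribes has equally small coefficients, up to a constant factor, and it also withstands $\Omega(s)$ parity queries. Theorem 9 uses both properties.

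## 7 Future Work

Our bounds hold for error up to $1/20$. We expect that a threshold of $s^{2-\Omega(1)}$ parities has only $o(1)$ advantage over guessing on Tribes, but we have not proved this. A natural route is to extend Lemma 5 to higher moments.

We have made no attempt to minimize the logarithmic factors. Is the true bound in Theorem 9 $\Omega(s^2)$?

The variant of the Sieve due to Klivans and Servedio [13] outputs a threshold of thresholds of parities, which our lower bound does not cover. Must such a hypothesis also contain nearly $s^2$ gates?

Finally, Claim 12 shows that flattening alone cannot prove a bound beyond $n^2$ for a function of $n$ variables. A superpolynomial bound for inner product at constant error will need a further idea.
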